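# Dimension-Free Trust Region Method for Large Sparse Systems of Nonlinear Equations with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz continuous systems of nonlinear equations in $n$ variables. The sparsity pattern is known and has at most $s$ entries in each row and column, and the distance to the solution set is at most $\kappa$ times the scaled residual. For fixed $s$, a derivative-free trust region method reduces the residual by a factor $\epsilon$, from any starting point, with $O(\kappa^{s+2}\log(1/\epsilon))$ function evaluations. This number does not depend on $n$, and no deterministic method can lower the exponent below $s$. For fixed $s$ and $\kappa$ the arithmetic work is linear in $n$ on patterns without expanding parts, such as banded and planar ones, while for general patterns the problem is NP-hard. A multilevel variant has almost linear complexity for difference equations on uniform periodic grids whose error bound holds in a discrete Sobolev norm with a fixed constant. These results need neither monotonicity nor differentiability. They are complexity bounds in exact arithmetic, and their constants are very large.

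**Key Words.** nonlinear equations, sparse systems, trust region methods, error bounds, multilevel methods, complexity

## 1. Introduction

Consider the system

$$f_j(x)=0,\qquad 1\le j\le m, \tag{1}$$

where $x\in R^n$, and write $f=[f_1,\dots,f_m]^T$. We denote the euclidean norm by $\|\cdot\|$, the maximum norm by $|\cdot|$, and the number of elements of a set by $\#$. Given $x_0$ and $0<\epsilon\le1/2$, we seek a point with

$$\|f(x)\|\le\epsilon\|f(x_0)\|. \tag{2}$$

A sparse linear system with a bounded condition number can be solved to this accuracy in $O(n\log(1/\epsilon))$ operations. We ask how far this remains true for nonlinear systems and arbitrary starting points.

Lukšan (Ref. 1) proposed a trust region method for large sparse systems in which derivatives are replaced by differences. He proved its convergence from bounds on the second derivatives and on the condition number of the Jacobian matrix, an angle condition, and the absence of breakdown. The theorem gives no estimate of the cost. His experiments also show a competing method stopping at local minima of $\|f\|$ that are not solutions.

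We use only the following assumptions, with $s\ge2$ and $\kappa\ge1$.

**(A1)** Each $f_j$ depends only on the variables in a known nonempty set $S_j$ with $\#S_j\le s$. Each variable belongs to at most $s$ of these sets.

**(A2)** $|f_j(x)-f_j(y)|\le L|x-y|$ for all $j,x,y$.

**(A3)** The solution set $X^\star$ is nonempty, and $\operatorname{dist}(x,X^\star)\le\kappa\|f(x)\|/L$ for all $x$, the distance being euclidean.

They allow singular Jacobian matrices and false local minima, as the example $f_j(x)=x_j+2\sin x_j$ shows.

Two variables are called adjacent if they occur in a common equation. The arithmetic cost depends on the following property of this graph.

**(P)** For each $\delta>0$, every nonempty set $U$ of variables contains a nonempty connected set $C$ with $\#C\le M(\delta)$ that has at most $\delta\,\#C$ neighbours in $U\setminus C$.

A class of patterns satisfies (P) if one function $M$ serves all its members. This holds when balls in the graph grow polynomially, as for banded patterns and grids, because a ball in $U$ cannot keep growing by the factor $1+\delta$. It also holds when all subgraphs with $N$ vertices have balanced separators of size $O(N^\alpha)$, $\alpha<1$, as for planar patterns. Indeed, repeated separation leaves components of bounded size after removing an arbitrarily small fraction of the vertices (Ref. 2), and one of these components has few neighbours.

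We prove the following.

1. Under (A1)-(A3), $O(\kappa^{s+2}\log(1/\epsilon))$ evaluations suffice for every $n$ and every pattern. Under (P), the work for fixed $s$ and $\kappa$ is $O(n\log(1/\epsilon))$ (Theorem 2.1).
2. For discretized differential equations, $\kappa$ in (A3) grows as the mesh is refined. On uniform periodic grids it is enough to have Lipschitz dependence on the difference quotients and an error bound in the discrete $H^1$ norm, both with fixed constants. The work is then $n(\log n)^{O(1)}\log(1/\epsilon)$ (Theorem 3.1). This covers quasilinear systems in divergence form whose $H^{-1}$ residual bounds the $H^1$ error (Corollary 3.1).
3. Deterministic methods need $\Omega(\kappa^s\log(1/\epsilon)/\log\kappa)$ evaluations, and for unrestricted patterns the problem is NP-hard. Property (P) is exactly the condition under which steps in boundedly many variables can leave every false minimum (Theorem 4.1).

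An evaluation returns the whole vector $f(x)$, and its internal cost is not counted as work. Work means arithmetic operations, comparisons, square roots and integer parts of logarithms, all exact.

The usual global bounds for Newton-type methods require a regular, Lipschitz continuous Jacobian matrix. They allow a number of damped iterations proportional to $\|f(x_0)\|$, which is typically of order $\sqrt n$ (Ref. 3; see Ref. 4 for recent work on Gauss-Newton methods). Without sparsity, even an orthogonal linear system needs about $n/2$ evaluations to halve the residual (Ref. 5). Global methods for polynomial problems of bounded treewidth have a cost that is a power of $1/\epsilon$ (Ref. 6). For differential equations, the mesh independence of the Newton method is local (Ref. 7), and the global results of optimal cost known to us rest on monotonicity or contraction (for example Ref. 8). Error bounds in $H^1$ also hold for problems far from monotone, the rigidity estimate of Ref. 9 being a well-known case.

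Several tools are borrowed. Grouping independent parts of a sparse system into one evaluation is due to Ref. 10, separate trust region radii to Ref. 11, and Lipschitz envelopes to Ref. 12. Cutting a graph where the loss is small comes from Refs. 2 and 13. Property (P) is known as uniform local amenability, and Lemma 2.3 is an algorithmic form of a result of Elek (Ref. 14). Section 3 adapts Arora's dynamic programming on shifted quadtrees (Ref. 15), with the shifts of Ref. 16. The closest analogue of our results that we know is discrete: stable clustering problems are solvable by local search in fixed dimension and are hard in general (Refs. 17-18). The new steps are the choice of radii in Lemma 2.1, which removes $n$ from the number of evaluations, and the reduction of a nonconvex problem in $H^1$ to a finite problem on a tree.

## 2. Trust Region Method with a Separate Radius for Every Variable

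Assume (A1)-(A3) and divide $f$ by $L$, so that $L=1$. Fix a point $x$ with $R=\|f(x)\|>0$ and set

$$\sigma=\kappa\sqrt s,\quad p=\lceil30\sigma\rceil,\quad T=p^2,\quad B=ps(2s)^T,\quad H=\lceil\log_2B\rceil. \tag{3}$$

If $u_{[j]}$ denotes the restriction of $u\in R^n$ to $S_j$, then (A1) gives

$$\sum_j|u_{[j]}|^2\le s\|u\|^2. \tag{4}$$

The trust region is the box $|d_i|\le\Delta_i$, where $\Delta_i=\Delta_i^T$ is obtained from

$$\Delta_i^0=p\max\{|f_j(x)|:\ i\in S_j\}, \tag{5a}$$

$$\Delta_i^{t+1}=2\max\{\Delta_k^t:\ k=i\text{ or }k\text{ is adjacent to }i\}. \tag{5b}$$

A maximum over the empty set is zero. This box need not contain a solution, since (A3) does not say in which variables the error lies. It does contain a good step.

**Lemma 2.1** We have $s\sum_i\Delta_i^2\le B^2R^2$. Moreover, there is a vector $u$ such that

$$|u_i|\le\Delta_i\ \text{ for all }i,\qquad\|u\|\le\kappa R,\qquad\|f(x+u)\|\le3\sigma R/p. \tag{6}$$

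*Proof:* A nonzero radius $\Delta_i$ equals $2^Tp|f_j(x)|$ for some $j$ such that $S_j$ is within graph distance $T$ of $i$. A variable and its neighbours number at most $s^2$, so each $j$ occurs for at most $s^{2T+1}$ indices $i$. This proves the first claim.

Choose $z$ with $x+z\in X^\star$ and $\|z\|\le\kappa R$. Put $\zeta_j=|z_{[j]}|$, so that $\|\zeta\|\le\sigma R$ by (4). The sets

$$A_t=\{i:\ |z_i|>\Delta_i^t\}$$

decrease with $t$. For $1\le t\le T$, let $u^t$ be zero on $A_t$ and equal to $z$ elsewhere. Each $u^t$ has the first two properties in (6).

If $S_j$ does not meet $A_t$, then $f_j(x+u^t)=0$, and we set $e_j^t=0$. Otherwise we set $e_j^t=|u^t_{[j]}|$. In this case $S_j$ meets $A_0$, so (5a) gives $|f_j(x)|\le\zeta_j/p$. In both cases

$$|f_j(x+u^t)|\le\zeta_j/p+e_j^t. \tag{7}$$

Fix $j$ such that $S_j$ meets $A_1$. Let $\tau\le T$ be the last index for which $S_j$ meets $A_\tau$, and take $k\in S_j\cap A_\tau$. For $t<\tau$ and $i\in S_j\setminus A_t$, formula (5b) yields

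$$|z_i|\le\Delta_i^t\le2^{t-\tau}\Delta_k^\tau\le2^{t-\tau}\zeta_j.$$

Hence $e_j^t\le2^{t-\tau}\zeta_j$ for $t\le\tau$, and $e_j^t=0$ for $t>\tau$. It follows that

$$\sum_{t=1}^T\|e^t\|^2\le(4/3)\|\zeta\|^2.$$

Since $T=p^2$, some $t$ satisfies $\|e^t\|\le2\sigma R/p$. For this $t$, (7) gives the last property in (6). $\square$

Next we construct a model from function values. Define the finite set

$$P(k,\Delta,p)=\{2^{-t}\Delta v/p:\ 0\le t\le H,\ v\in Z^k,\ |v|\le p\}. \tag{8}$$

It contains zero and has at most $(H+1)(2p+1)^k$ points.

**Lemma 2.2** Every $u\in R^k$ with $|u|\le\Delta$ is within maximum distance $(2|u|+2^{-H}\Delta)/(2p)$ of $P=P(k,\Delta,p)$. Let $\phi:R^k\to R$ be 1-Lipschitz in the maximum norm and let

$$Q(u)=\min_{v\in P}\big(|\phi(v)|+|u-v|\big).$$

Then $Q$ is 1-Lipschitz, $Q\ge|\phi|$ everywhere, and

$$Q(u)\le|\phi(u)|+(2|u|+2^{-H}\Delta)/p\qquad\text{for }|u|\le\Delta. \tag{9}$$

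*Proof:* Take the largest $t\le H$ with $|u|\le2^{-t}\Delta$. Then $2^{-t}\Delta\le2|u|+2^{-H}\Delta$, and some $v\in P$ satisfies $|u-v|\le2^{-t}\Delta/(2p)$. For this $v$ we have $Q(u)\le|\phi(u)|+2|u-v|$. The other claims hold because $Q$ is a minimum of 1-Lipschitz majorants of $|\phi|$. $\square$

Let $Q_j$ be this model for the function $v\mapsto f_j(x+v)$ of the variables in $S_j$, with radius $\max_{i\in S_j}\Delta_i$. Let $Q(d)$ be the vector with components $Q_j(d_{[j]})$. Lemma 2.2 and (4) give

$$\|f(x+d)\|\le\|Q(d)\|,\qquad\|Q(d)-Q(d')\|\le\sqrt s\,\|d-d'\|. \tag{10}$$

Steps are taken from the finite set $\mathcal D=\prod_iP(1,\Delta_i,p)$.

**Corollary 2.1** Some $d\in\mathcal D$ satisfies $\|Q(d)\|\le R/4$.

*Proof:* Let $\Delta$ be the vector of radii and take $u$ from Lemma 2.1. Since $2^H\ge B$,

$$\sqrt s\,(2\|u\|+2^{-H}\|\Delta\|)\le2\sigma R+R\le3\sigma R.$$

Thus (4), (6) and (9) imply $\|Q(u)\|\le6\sigma R/p$. By Lemma 2.2 and (10), rounding each $u_i$ to $P(1,\Delta_i,p)$ adds at most $1.5\sigma R/p$. Finally $7.5\sigma/p\le1/4$. $\square$

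The next lemma allows us to solve the subproblem inexactly in linear time.

**Lemma 2.3** Let (P) hold, let $w_i\ge0$ be weights with sum $W$, and let $k\ge2$ be an integer. One can find in $O(n)$ operations a set $V$ of variables of weight at most $3W/k$ whose removal leaves components of bounded size. The size bound and the constant in $O(n)$ depend only on $s$, $k$ and the function $M$.

*Proof:* Set $\gamma=1/(s^2k)$. First put into $V$ all variables of weight zero, and all $i$ having a neighbour $i'$ with $w_i\le\gamma w_{i'}$. Their total weight is at most $\gamma s^2W=W/k$.

Give each remaining variable the level $\lfloor\log_{1/\gamma}w_i\rfloor$. Adjacent remaining variables have levels differing by at most one. Add to $V$ the lightest residue class of levels modulo $k$, which weighs at most $W/k$. In each component of the remaining set $U$, any two weights now differ by a factor of at most $\gamma^{-k}$.

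While $U$ is nonempty, take a set $C$ given by (P) with $\delta=\gamma^k/k$. Move its neighbours in $U\setminus C$ from $U$ to $V$, and delete $C$ from $U$. These neighbours weigh at most $1/k$ times the weight of $C$, so this stage adds at most $W/k$. The sets $C$ are the final components.

To find these sets, keep a list of all connected subsets of $U$ that pass the test in (P). Each variable lies in boundedly many connected sets of size at most $M(\delta)$, and deleting a variable changes boundedly many tests. The list is therefore built and maintained in $O(n)$ operations. $\square$

We can now state the method. Its model is a majorant, so no step has to be rejected.

**Algorithm 2.1**

*Data:* The sets $S_j$, the numbers $\kappa$ and $\epsilon$, and the constants (3).

*Step 1:* Set $x:=x_0$. Divide the equations into at most $s^2$ groups so that equations in one group have no common variable.

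*Step 2:* Evaluate $f(x)$ and set $R:=\|f(x)\|$. Stop if (2) holds. Otherwise compute the radii by (5).

*Step 3:* Compute the values that define the models $Q_j$, treating all equations of a group in the same evaluations of $f$.

*Step 4:* Find $d\in\mathcal D$ with $\|Q(d)\|\le R/2$. Set $x:=x+d$ and go to Step 2.

Step 1 can be done greedily, since an equation shares variables with at most $s(s-1)$ others.

**Theorem 2.1** Let (A1)-(A3) hold. For every $x_0$, Algorithm 2.1 is well defined and stops after at most $\lceil\log_2(1/\epsilon)\rceil$ iterations.

(a) Each iteration uses $O(\kappa^{s+2})$ evaluations, with a constant depending only on $s$. A variant uses $O(\kappa^s\log(2\kappa n))$ evaluations.

(b) Under (P), each iteration can be carried out in $O(n)$ operations, with a constant depending only on $s$, $\kappa$ and the function $M$.

(c) If each $S_j$ is contained in $b$ consecutive indices, each iteration can be carried out in $O(\kappa^{3b+s+2}n)$ operations, with a constant depending only on $s$ and $b$.

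*Proof:* Corollary 2.1 shows that Step 4 is feasible, if necessary by enumeration. By (10), each iteration halves the residual.

(a) An iteration uses at most $1+s^2(H+1)(2p+1)^s$ evaluations, where $p=O(\kappa)$ and $H=O(\kappa^2)$. For the variant take $\Delta_i=\kappa R$ and $B=\sigma\sqrt n$. The conclusions of Lemma 2.1 then hold with $x+u$ a nearest solution.

(b) Apply Lemma 2.3 with $w_i=\Delta_i^2$ and $k=48B^2$. By Lemma 2.1,

$$s\sum_{i\in V}\Delta_i^2\le R^2/16.$$

Take the vector from Corollary 2.1 and replace its components in $V$ by zero. By (10), the result satisfies $\|Q(d)\|\le R/2$. It is therefore enough to minimize $\|Q(d)\|^2$ over those $d\in\mathcal D$ that vanish on $V$. Each $S_j$ meets at most one component of the complement of $V$. The minimization thus splits into at most $n$ independent problems of bounded size, which we solve by enumeration.

(c) Minimize $\|Q(d)\|^2$ over $\mathcal D$ by dynamic programming, with the last $b-1$ variables as the state. Each variable has $O(\kappa^3)$ values, and one value of $Q_j$ costs $O(\kappa^{s+2})$ operations. $\square$

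The proof uses (A3) only at the iterates, so this assumption is needed only where $\|f(x)\|\le\|f(x_0)\|$. If the constants are unknown, one can try the pairs $(2^t,4^t)$ in place of $(L,\kappa)$ and increase $t$ whenever an iteration fails to halve the residual, discarding that step. No failure occurs once $2^t\ge\max(1,L,\kappa/L)$.

The condition number bound of Ref. 1, if imposed at all points, is by itself sufficient for a large sparse system.

**Corollary 2.2** Let $m=n>s^2$ and let (A1) hold. Let $f$ be continuously differentiable, with a nonsingular Jacobian matrix of condition number at most $K$ at every point. Then Theorem 2.1 applies with $\kappa=\sqrt s\,K^3$.

*Proof:* Some two equations, say the first and second, have no common variable. Given $x$ and $y$, let $z$ agree with $x$ on $S_1$ and with $y$ on $S_2$. The norm of each row of the Jacobian matrix lies between its extreme singular values, so

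$$\sigma_{\max}(x)\le K\|\nabla f_1(z)\|\le K^2\|\nabla f_2(z)\|\le K^3\sigma_{\min}(y).$$

Hence $\mu=\inf\sigma_{\min}>0$, and (A2) holds with $L=\sqrt s\,K^3\mu$. By Hadamard's theorem (Ref. 19), a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian matrices is a diffeomorphism. Its inverse is here $1/\mu$-Lipschitz, which gives (A3). $\square$

## 3. Multilevel Method for Difference Equations

Let $h=2^{-l}$, $l\ge2$, and let $\Gamma=(hZ/Z)^\nu$ be the periodic grid in dimension $\nu$. The unknown is a function $x:\Gamma\to R^r$, so that $n=rh^{-\nu}$. For $\alpha\in\{-1,0,1\}^\nu$ put

$$\partial_0x=x,\qquad\partial_\alpha x(j)=\frac{x(j+h\alpha)-x(j)}h\quad(\alpha\ne0).$$

Collect these quantities in the vector $Dx(j)\in R^s$, where now $s=3^\nu r$. Then $\|Dx\|$ is a discrete $H^1$ norm. We make two assumptions.

**(B1)** $f_j(x)=\phi_j(Dx(j))$ for $j\in\Gamma$, where $\phi_j:R^s\to R$ is 1-Lipschitz in the maximum norm.

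**(B2)** For every $x$ there is a solution $x^\star$ with $\|D(x-x^\star)\|\le\kappa\|f(x)\|$, where $\kappa\ge1$.

Several equations at one grid point are included by taking the norm of their residuals. No regularity of $\phi_j$ with respect to $j$ is assumed.

Fix $x$ with $R=\|f(x)\|>0$. Choose $z$ with $f(x+z)=0$ and $\|Dz\|\le\kappa R$. In (8) we now take $H=\lceil\log_2\sqrt n\,\rceil$. Let $Q_j$ be the model of Lemma 2.2 for $v\mapsto\phi_j(Dx(j)+v)$, with $\Delta=\kappa R$ and $p=\lceil48\kappa\rceil$. For a field $y:\Gamma\to R^s$, let $Q(y)$ have the components $Q_j(y(j))$. Lemma 2.2 gives

$$\|f(x+d)\|\le\|Q(Dd)\|,\qquad\|Q(y)-Q(y')\|\le\|y-y'\|,\qquad\|Q(Dz)\|\le R/16. \tag{11}$$

Setting $z$ to zero on a separator could now create large difference quotients. We therefore cut each scale of $z$ separately.

For $0\le t\le l$, let $V_t$ be the space of $R^r$-valued periodic multilinear finite element functions with mesh size $2^{-t}$. For $t>l$ put $V_t=V_l$. Give each hat function $\varphi$ of level $t\le l$ the weight $\omega_\varphi=h^{-\nu}2^{(2-\nu)t}$. We use the stability of the multilevel splitting (Ref. 20): there is $C_0=C_0(\nu)\ge1$ such that all coefficients $c_\varphi\in R^r$ satisfy

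$$\Big\|D\sum_\varphi c_\varphi\varphi\Big\|^2\le C_0\sum_\varphi\omega_\varphi\|c_\varphi\|^2, \tag{12a}$$

and every grid function $z$ has a representation

$$z=\sum_\varphi c_\varphi\varphi,\qquad\sum_\varphi\omega_\varphi\|c_\varphi\|^2\le C_0\|Dz\|^2. \tag{12b}$$

Periodicity causes no difficulty. Inequality (12a) is a special case of the inequality on the unit cube. For (12b), use the differences of the $L^2$ projections $\Pi_t$ onto $V_t$. The usual approximation estimate gives

$$\|z-\Pi_tz\|_{L^2}^2\le C\sum_\xi\min(1,16^{-t}\|\xi\|^4)\,\|\hat z(\xi)\|^2,$$

and the sum of these quantities with weights $4^t$ is at most a constant times $\|z\|_{H^1}^2$.

Let $b$ be the least integer such that

$$q=2^b-1\ge1024\,\nu C_0^2\kappa^2. \tag{13}$$

For a shift $a\in\{0,1/q,\dots,(q-1)/q\}$ and $0\le t\le l$, partition the torus into half-open cubes of side $2^{-t}$ with corners in $(a,\dots,a)+2^{-t}Z^\nu$. Their intersections with $\Gamma$ are the *cells* of level $t$. The cells form a tree with root $\Gamma$ whose leaves are single grid points.

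A hat function $\varphi$ of level $t$ is *kept* if $t\le b$, or if $D\varphi$ vanishes outside one cell of level $t-b$. Let $z^t$ be the sum of the kept terms in (12b) of levels at most $t+b$. Put $\Lambda=C_0\kappa R$.

**Lemma 3.1** For every shift, $\|Dz^t\|\le\Lambda$ for $0\le t\le l$. For some shift, $\|D(z-z^l)\|\le R/16$.

*Proof:* The first claim follows from (12).

If $\varphi$ has level $t>b$, then $D\varphi$ is supported in a cube of side $4\cdot2^{-t}$. A cell boundary of level $t-b$ can cut this cube in a given coordinate only if $2^{t-b}a$ lies, modulo one, in a certain interval of length $4\cdot2^{-b}<4/q$. Since $q$ is odd, multiplication by $2^{t-b}$ permutes the shifts modulo one. Thus $\varphi$ is discarded for at most $4\nu$ shifts.

For some shift, the discarded terms therefore carry at most the fraction $4\nu/q$ of the weighted sum in (12b). By (12a) and (13),

$$\|D(z-z^l)\|\le C_0\sqrt{4\nu/q}\;\kappa R\le R/16.\qquad\square$$

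For a cell $K$ of level $t$, define

$$Y_K=\{(Dv)|_K:\ v\in V_{t+b}\}.$$

Counting the hat functions $\varphi$ for which $D\varphi$ meets $K$, we find

$$\dim Y_K\le N:=r(2^b+5)^\nu=O(\kappa^{2\nu}). \tag{14}$$

This bound does not depend on the size of the cell. For $t\ge1$, let $W_K$ be the span, with coefficients in $R^r$, of the hat functions $\varphi$ of level $t+b$ for which $D\varphi$ vanishes outside $K$. If $t+b>l$, put $W_K=\{0\}$.

Set $\eta=1/(32lC_0\kappa)$. In orthonormal coordinates of $Y_K$, take the finite set

$$P_K=P(\dim Y_K,\Lambda,\lceil\sqrt N/\eta\rceil).$$

By Lemma 2.2, every $y\in Y_K$ with $\|y\|\le\Lambda$ satisfies

$$\operatorname{dist}(y,P_K)\le\eta\,(\|y\|+\Lambda/\sqrt n). \tag{15}$$

A *labelling* assigns to each cell $K$ an element $y_K\in P_K$. Let $y^t$ be the field equal to $y_K$ on each cell $K$ of level $t$. For a cell $K$ with parent $K'$, put

$$\delta_K=\min_{w\in W_K}\big\|y_K-(y_{K'}+Dw)|_K\big\|,$$

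and let $w_K$ be a minimizer. For the root, choose $w_\Gamma\in V_b$ with $Dw_\Gamma=y_\Gamma$. The cost of the labelling and its step are

$$\Psi=\|Q(y^l)\|^2+l\sum_{K\ne\Gamma}\delta_K^2,\qquad d=\sum_Kw_K. \tag{16}$$

**Lemma 3.2** Every labelling satisfies $\|f(x+d)\|^2\le2\Psi$. For some shift there is a labelling with $\Psi\le R^2/8$.

*Proof:* Let $w^t$ be the sum of the $w_K$ over the cells of level $t$. Each $Dw_K$ vanishes outside $K$, so for $t\ge1$

$$\|y^t-y^{t-1}-Dw^t\|^2=\sum_{K\text{ of level }t}\delta_K^2.$$

Telescoping and the Cauchy-Schwarz inequality give $\|y^l-Dd\|^2\le l\sum_K\delta_K^2$. By (11),

$$\|f(x+d)\|\le\|Q(y^l)\|+\|y^l-Dd\|\le\sqrt{2\Psi}.$$

Now take the shift from Lemma 3.1. For each cell $K$ of level $t$, let $y_K$ be a point of $P_K$ nearest to $(Dz^t)|_K\in Y_K$. A level has at most $n$ cells, so (15) gives

$$\|y^t-Dz^t\|\le2\eta\Lambda=R/(16l).$$

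For $t\ge1$, the difference $z^t-z^{t-1}$ is a sum of elements of the spaces $W_K$ of level $t$. The sum of $\delta_K^2$ over this level is therefore at most $R^2/(8l)^2$. Moreover, (11) and Lemma 3.1 give $\|Q(y^l)\|\le3R/16$. Hence

$$\Psi\le9R^2/256+R^2/64\le R^2/8.\qquad\square$$

**Algorithm 3.1**

*Data:* The numbers $\kappa$, $\epsilon$ and $C_0$.

*Step 1:* Set $x:=x_0$.

*Step 2:* Evaluate $f(x)$ and stop if (2) holds. Otherwise compute the values that define the models $Q_j$.

*Step 3:* For each of the $q$ shifts, find a labelling of least cost (16) by dynamic programming from the leaves to the root.

*Step 4:* Take the cheapest of these labellings, set $x:=x+d$ and go to Step 2.

**Theorem 3.1** Let (B1)-(B2) hold. For every $x_0$, Algorithm 3.1 stops after at most $\lceil\log_2(1/\epsilon)\rceil$ iterations. Each iteration uses at most $C\kappa^s\log_2n$ evaluations and

$$n\,(\kappa\log_2n)^{C\kappa^{2\nu}}$$

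operations, where $C$ depends only on $\nu$ and $r$.

*Proof:* By Lemma 3.2, each iteration halves the residual.

The vector $Dx(j)$ is an invertible linear function of the $3^\nu$ values of $x$ around $j$. These vectors can therefore be prescribed independently at all points of a subgrid of step $4h$. Step 2 thus needs at most $1+4^\nu(H+1)(2p+1)^s$ evaluations.

The tree has at most $2n$ cells. Each term of $\Psi$ depends either on the label of one leaf or on the labels of a cell and its parent. Dynamic programming therefore examines at most $2n\max_K(\#P_K)^2$ pairs of labels for each shift, and

$$\#P_K\le(H+1)\big(2\lceil\sqrt N/\eta\rceil+1\big)^N.$$

The orthonormal bases, the matrices defining $\delta_K$, and the final step $d$ can be computed in $nl$ times a polynomial in $N$ operations. One value of $\delta_K$ then costs a polynomial in $N$, and one value of $Q_j$ costs $O(\kappa^s\log n)$. Together with (13) and (14), this gives the stated bound. $\square$

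We now pass to second order systems in divergence form,

$$g(x):=D^TA(Dx)=0,\qquad A(y)(j)=A_j(y(j)),\qquad A_j:R^s\to R^s. \tag{17}$$

After scaling, the multilinear Galerkin discretization of a periodic quasilinear system has this form. The discrete $H^{-1}$ norm is $\|g\|_{-1}=\max\{g^Tv:\ \|Dv\|=1\}$.

**Corollary 3.1** Let each $A_j$ be 1-Lipschitz in the euclidean norm. Suppose that for every $x$ there is a solution $x^\star$ of (17) with

$$\|D(x-x^\star)\|\le\kappa\|g(x)\|_{-1}.$$

Then, from any starting point, $\|g\|_{-1}$ can be reduced by the factor $\epsilon$ with $O(\log n\,\log(1/\epsilon))$ evaluations of $A(Dx)$ and $n(\log n)^{O(1)}\log(1/\epsilon)$ operations. The constants depend only on $\nu$, $r$ and $\kappa$.

*Proof:* The operators $\partial_\alpha$ commute, and $\partial_\alpha^T=\partial_{-\alpha}$. Introduce additional grid functions $v_{\alpha\beta}=-v_{\beta\alpha}$ and put

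$$(Ev)_\alpha=\sum_\beta\partial_\beta^Tv_{\alpha\beta}.$$

Antisymmetry gives $D^TEv=0$. Conversely, if $D^Ty=0$, then

$$v_{\alpha\beta}=(D^TD)^{-1}(\partial_\beta y_\alpha-\partial_\alpha y_\beta) \tag{18}$$

satisfies $Ev=y$. Each operator $\partial_\gamma\partial_\beta(D^TD)^{-1}$ has norm at most one, as its Fourier symbol shows. Hence $\|Dv\|\le C\|y\|$ with $C=C(\nu)$.

Consider the system

$$f_j(x,v)=\|A_j(Dx(j))-(Ev)(j)\|=0.$$

After division by a constant it satisfies (B1). Furthermore,

$$\|g(x)\|_{-1}=\operatorname{dist}\big(A(Dx),\ker D^T\big)\le\|f(x,v)\|. \tag{19}$$

Given $(x,v)$, take $x^\star$ as in the hypothesis. The field $y=A(Dx^\star)-Ev$ lies in $\ker D^T$, and $\|y\|\le(1+\kappa)\|f(x,v)\|$. Correcting $v$ by (18) gives $v^\star$ with $f(x^\star,v^\star)=0$. Thus (B2) holds with a constant $O(\kappa)$.

Finally, choose $v_0$ so that equality holds in (19) at $x_0$. This needs only (18) and fast Fourier transforms. Theorem 3.1 and (19) complete the proof. $\square$

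## 4. Limits of the Method

We report no computational experiments. The constants in Theorems 2.1(b) and 3.1 are at least exponential in a power of $\kappa$, and the algorithms are not meant for practical use as they stand. Instead we examine which restrictions are unavoidable.

Call $x$ an *$M$-minimum* if $f(x)\ne0$ and no change of at most $M$ variables reduces $\|f\|$.

**Theorem 4.1**

(a) Let $n\ge s$ and $k=\lfloor\kappa/6\rfloor\ge2$. Every deterministic method that achieves (2) for all square systems satisfying (A1)-(A3) needs, in the worst case, at least

$$(k^s-1)\,\frac{\log(1/\epsilon)}{\log(2k)}$$

evaluations. This holds already for block diagonal patterns with blocks of order at most $s$.

(b) Fix $s$ and a class of patterns satisfying (A1). The class satisfies (P) if and only if, for every $\kappa$, there is $M$ such that no system satisfying (A2)-(A3) with a pattern in the class has an $M$-minimum.

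(c) There are fixed $s$ and $\kappa$ for which the following task is NP-hard. Given an explicit piecewise linear system satisfying (A1)-(A3) with $L=1$ and $\|f(0)\|\le\sqrt m$, find $x$ with $\|f(x)\|<1/2$.

*Proof:* Under (P), the step in the proof of Theorem 2.1(b) is supported on components of bounded size that share no equation. The change of $\|f\|^2$ is negative, and it is the sum of the changes caused by the individual components. One component therefore reduces $\|f\|$ on its own. This proves the "only if" part of (b). The other claims follow from Problems 5.1-5.3 in the Appendix. $\square$

Part (a) shows that the variant in Theorem 2.1(a) is optimal up to logarithmic factors.

The obstruction in (c) disappears under smoothness and regularity assumptions like those of Ref. 1. The following simple argument uses the Gauss-Southwell-Lipschitz rule (Ref. 21), with curvature bounds that depend on the local residual.

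**Theorem 4.2** Let (A1) hold and let $f$ be twice continuously differentiable, with Jacobian matrix $J$. Suppose that everywhere

$$\|\partial f/\partial x_i\|\le C_2,\qquad\|\partial^2f/\partial x_i^2\|\le C_3,\qquad\|J^Tf\|\ge\mu\|f\|,$$

with known positive constants. Then (2) can be achieved with

$$O\Big(n\,(1+C_2^2/\mu^2)\log(1/\epsilon)+\sqrt n\,C_3\|f(x_0)\|/\mu^2\Big)$$

operations and evaluations of single functions $f_j$ and their first derivatives. The hidden constant depends only on $s$. In particular, the cost is linear in $n$ when the constants are fixed and $|f(x_0)|$ is bounded.

*Proof:* Let $F=\|f\|^2/2$ and $g=J^Tf$. Let $\rho_i$ be the euclidean norm of the residuals of the equations containing $x_i$, and put $c_i=C_2^2+C_3\rho_i$. Taylor's formula gives

$$F(x+te_i)\le F(x)+tg_i+c_it^2/2.$$

The step $t=-g_i/c_i$ thus reduces $F$ by at least $\gamma_i=g_i^2/(2c_i)$. We have $\sum_i\rho_i\le\sqrt{ns}\,\|f\|$. Whenever $R/2\le\|f\|\le R$, it follows that

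$$\max_i\gamma_i\ge\frac{\|g\|^2}{2\sum_ic_i}\ge\tau:=\frac{\mu^2R^2}{8(nC_2^2+C_3\sqrt{ns}\,R)}.$$

Starting with $\|f\|\le R$, keep a list of the indices with $\gamma_i\ge\tau$, and take such steps until the list is empty. Each step changes at most $s^2$ of the numbers $\gamma_i$. After at most $R^2/(2\tau)$ steps we have $\|f\|<R/2$. Summing over $R=2^{-t}\|f(x_0)\|$ gives the bound. $\square$

Two questions remain open. The first is the exact exponent of $\kappa$, between $s$ and $s+2$, in the dimension-free number of evaluations. The second is whether the systems of Corollary 2.2 can be solved in polynomial time without (P) and without bounds on second derivatives.

## 5. Appendix

**Problem 5.1** Nested plateaus (Theorem 4.1(a)).

Work in $R^s$ with distances in the maximum norm. Put $\theta=1/(2k)$, $\rho_t=\theta^t$ and $K_0=[-1,1]^s$. Divide the cube $K_t$, of half-side $\rho_t$, into $k^s$ equal open cubes and select one of them, $O_{t+1}$. Let $K_{t+1}$ be the concentric closed cube of half the side of $O_{t+1}$. Define

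$$\phi(x)=\operatorname{dist}(x,K_0)+(1-\theta)\sum_{t\ge1}\min\big(\operatorname{dist}(x,K_t),\rho_t\big).$$

The terms vary on regions with disjoint interiors, so $\phi$ is 1-Lipschitz. Its only zero is the common point $x^\star$ of the cubes. Outside $O_{t+1}$, the function $\phi$ depends only on $K_0,\dots,K_t$ and is at least $\rho_{t+1}$.

On $O_t\setminus O_{t+1}$ we have $|x-x^\star|\le3\rho_t\le6k\phi(x)$. Outside $O_1$ we have $|x-x^\star|\le2+\operatorname{dist}(x,K_0)\le4k\phi(x)$.

Take $f_j=\phi(x_1,\dots,x_s)$ for $j\le s$ and $f_j=x_j$ for $j>s$. Then (A1)-(A3) hold with $L=1$ and constant $6k\le\kappa$. Start at a corner of $K_0$ with the other variables zero, so that $\|f(x_0)\|=\sqrt s\,\rho_1$.

In round $t=0,1,\dots$, answer $k^s-1$ queries as if they lay outside $O_{t+1}$. Then select $O_{t+1}$ so that it contains none of them. All answers are consistent with the final function $\phi$.

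All points queried in the first $l$ rounds satisfy $\|f\|\ge\theta^{l-1}\|f(x_0)\|$. This exceeds $\epsilon\|f(x_0)\|$ for $l=\lceil\log(1/\epsilon)/\log(2k)\rceil$. Counting the output as one more query proves the claim.

**Problem 5.2** False minima on expanding patterns (Theorem 4.1(b)).

Suppose that (P) fails. Then there is $0<\delta\le1$ with the following property. For every $M$, some pattern in the class contains a nonempty set $U$ in which every nonempty connected $C$ with $\#C\le M$ has more than $\delta\,\#C$ neighbours in $U\setminus C$.

Put $\beta=\delta/(2s^2)$ and

$$\psi(t)=\max\big(\min(1,|t-2|),\ |t-2|/3\big).$$

Let $\operatorname{osc}_j(x)$ be the difference between the largest and smallest $x_i$ with $i\in S_j\cap U$. Define

$$f_j(x)=\operatorname{osc}_j(x)+\beta\max_{i\in S_j\cap U}\psi(x_i),$$

and put $f_j=0$ if $S_j$ does not meet $U$. The solutions are the points equal to 2 on $U$. Since $\psi(t)\ge|t-2|/3$, assumptions (A2)-(A3) hold with $L=3$ and $\kappa=9\sqrt s/\beta$, independently of $M$.

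We show that $x=0$ is an $M$-minimum. Let $d$ have at most $M$ nonzero components, and put $u_i=|d_i|$ for $i\in U$. For $t>0$, apply the expansion property to each component of $C_t=\{i\in U:\ u_i^2>t\}$. An equation meets at most one component, so at least $\delta\,\#C_t/s$ equations meet both $C_t$ and $U\setminus C_t$. Integrating over $t$ and using the Cauchy-Schwarz inequality and (4), we obtain

$$\frac\delta s\|u\|^2\le\sum_j\operatorname{osc}_j(u^2)\le2\sqrt s\,\|u\|\Big(\sum_j\operatorname{osc}_j(d)^2\Big)^{1/2}.$$

Thus $\sum_j\operatorname{osc}_j(d)^2\ge\beta^2s\|u\|^2$.

On the other hand, $\psi=1$ on $[-1,1]$, and at most $s\|u\|^2$ equations contain a variable with $u_i>1$. Therefore

$$\|f(d)\|^2\ge\sum_j\operatorname{osc}_j(d)^2+\|f(0)\|^2-\beta^2s\|u\|^2\ge\|f(0)\|^2.$$

**Problem 5.3** Stable formulas (Theorem 4.1(c)).

Paradise (Ref. 18) proved that there are constants $\alpha>0$ and $b$ with the following property. Among 3CNF formulas in which every variable occurs, and occurs at most $b$ times, it is NP-hard to distinguish unsatisfiable formulas from satisfiable $\alpha$-stable ones. A formula is $\alpha$-stable if every assignment at relative Hamming distance $\eta$ from the set of satisfying assignments violates at least the fraction $\alpha\eta$ of the clauses.

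Given such a formula, use the functions

$$f_i(x)=\min(|x_i|,|x_i-1|),\qquad f_C(x)=\min_{i\in C}|x_i-a_{C,i}|,$$

one for each variable $i$ and one for each clause $C$. Here $a_{C,i}\in\{0,1\}$ is the value that makes the literal of $x_i$ in $C$ true. Then (A1)-(A2) hold with $s=\max(3,b+1)$ and $L=1$, and $\|f(0)\|\le\sqrt m$.

Let $y$ be a point of $\{0,1\}^n$ nearest to $x$. Then $\|x-y\|\le\|f(x)\|$, and every clause violated by $y$ has $f_C(x)\ge1/2$. Thus $y$ violates at most $4\|f(x)\|^2$ clauses.

There are at least $n/3$ clauses. For a satisfiable $\alpha$-stable formula, $y$ is therefore within Hamming distance $12\|f(x)\|^2/\alpha$ of a solution. This gives (A3) with $\kappa=1+\sqrt{12/\alpha}$. Any point with $\|f(x)\|<1/2$ rounds to a satisfying assignment, so a polynomial time method for finding such a point would distinguish the two kinds of formulas.
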